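# Sharp Sample Complexity for Structured Multi-Response Models with Dependent Design Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Each observation in a multi-response linear model has a design matrix with $m$ rows. We ask how many independent rows this matrix is worth if we know only that its bilinear forms $u^TXv$ are sub-Gaussian and non-degenerate. For a parameter whose descent cone has Gaussian width $w$, existing guarantees need $n\gtrsim w^2$ observations, so each matrix counts as one row. We show that the worst-case sample complexity of exact recovery is $w^2/m+\log w$, under any dependence among the rows. At this sample size the restricted eigenvalue condition can fail, and constrained least squares can be polynomially suboptimal in the presence of noise. A short sequence of projections on fresh samples nevertheless attains the oracle error. It can also be alternated with covariance estimation when the noise covariance is unknown.

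## 1 Introduction

Panel studies, multi-task learning and multi-sensor acquisition all record several outputs per observation. A common description of such data is the multi-response model
$$y_i=X_i\theta^*+\eta_i,\qquad \eta_i\sim N(0,\Sigma_*),\qquad i=1,\dots,n. \tag{1}$$
The observations are i.i.d., and the design $X_i\in\mathbb R^{m\times p}$ is independent of the noise. The structure of $\theta^*$ is expressed by a norm $\|\cdot\|$. Its complexity is the Gaussian width $w$ of the set $\mathcal A(\theta^*)$ of unit descent directions of that norm at $\theta^*$.

Chen and Banerjee [7] estimate $\theta^*$ by alternating the generalized Dantzig selector (GDS) with covariance estimation. Following Jain and Tewari [12], they call a design *sub-Gaussian* if every form $u^TXv$ is sub-Gaussian, and they assume that its variance is bounded above and below. No independence among the rows is required. For this class they prove a restricted eigenvalue (RE) condition when $n\gtrsim w^2+\log m$. For designs obtained by linearly mixing independent rows, they show that $n\gtrsim w^2/m$ is enough, and the remark after their Lemma 6 points out the discrepancy. We ask whether it is real: *is a general sub-Gaussian matrix worth one row, or $m$ rows?*

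Earlier results do not decide this. The resampling-free analysis in [8] still needs at least of order $w^2$ observations. Small-ball arguments [20] and moment-based covariance bounds [18, 24] count each independent sample once. This is unavoidable under their assumptions: if $g,h$ are independent Gaussian vectors, the matrix $gh^T$ has sub-exponential bilinear forms and rank one. Chaos bounds do count rows, but they need independence [13] or conditional independence [2]. Block-sampling theorems [4, 5] allow dependence within a block, but they concern the $L_1$ norm and depend on coherence parameters. For an unstructured parameter, truncation and the matrix Chernoff bound [21] give $n\gtrsim(1+p/m)\log p$, by an argument specific to subspaces.

In this paper we show that the matrix is worth all of its rows, up to an additive logarithm. For every norm and every sub-Gaussian design, noiseless GDS recovers $\theta^*$ with high probability once
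$$n\gtrsim \frac{w^2}{m}+\log (w+2), \tag{2}$$
and neither term can be removed. The RE condition, in contrast, can require $n\gtrsim w^2$ however large $m$ is. We replace it by a *directional* version, which holds under (2) because the descent cone is convex. With noise, we obtain an error bound at least as good as that of [7] from this smaller number of observations. To our knowledge, these are the first guarantees for general structures with $n\ll w^2$ that assume nothing about the dependence among the rows.

Section 2 describes the estimators, Section 3 states their guarantees, and Section 4 gives lower bounds. The proofs are in the supplement.

## 2 Resampled Projections for High-Dimensional Multi-Response Models

For a working covariance $\Sigma\succ0$, put
$$W=\lambda_{\min}(\Sigma)\,\Sigma^{-1},\qquad r=r(\Sigma)=\operatorname{Tr}W,\qquad \xi=\xi(\Sigma)=\frac{\sqrt{\operatorname{Tr}(W\Sigma_*W)}}{r}.$$
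Then $1\le r\le m$, with $r=m$ for $\Sigma=I$. The quantity $\xi$ is the error factor of [7]. For a dataset $\mathcal D$ of $b$ observations, define
$$\hat\Gamma_{\mathcal D}=\frac1{rb}\sum_{i\in\mathcal D}X_i^TWX_i,\qquad \zeta_{\mathcal D}=\frac1{rb}\sum_{i\in\mathcal D}X_i^TW\eta_i,\qquad |v|_{\mathcal D}=\sqrt{v^T\hat\Gamma_{\mathcal D}v}.$$
We write $\mathbb B$ for the Euclidean unit ball.

Without noise we use GDS with tuning parameter zero. It minimizes $\|\theta\|$ subject to $X_i\theta=y_i$ for all $i$.

With noise, we assume that a closed convex set $\mathcal K\ni\theta^*$ is given. The main example is $\{\theta:\|\theta\|\le\|\theta^*\|\}$, as in [8]. Our basic operation builds a confidence set around the constrained least squares fit:
$$\tilde\theta\in\arg\min_{\theta\in\mathcal K}\sum_{i\in\mathcal D}\|W^{1/2}(y_i-X_i\theta)\|_2^2,\qquad \mathrm{Conf}(\mathcal K,\epsilon,\mathcal D)=\Big\{\theta\in\mathcal K:|\theta-\tilde\theta|_{\mathcal D}\le\frac{\epsilon}{64}\Big\}. \tag{3}$$
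This set can have a large diameter. We will show, however, that it is thin in any direction chosen before $\mathcal D$ is drawn. The error of an earlier estimate is such a direction, so projecting that estimate onto the set improves it.

> **Algorithm 1: Resampled Projections**
>
> **Input:** $\mathcal K$, $\Sigma$, accuracy $\epsilon>0$, complexity bound $\delta\ge4$, and $n$ observations.
>
> 1. Set $b=\lfloor n/18\rfloor$ and $a_k=(4/3)^k$. Let $L$ be the least integer with $2^{a_L}\ge\sqrt{2\pi\delta}$.
> 2. Compute $\mathcal K_0=\mathrm{Conf}(\mathcal K,\epsilon,\mathcal D)$ from $2b$ observations, and pick $\theta_L\in\mathcal K_0$.
> 3. For $k=L,\dots,1$, take a fresh dataset $\mathcal D_k$ of size $2b_k$, where $b_k=\lceil b(2^{-a_k}+a_k/a_L+1/L)\rceil$. Let $\theta_{k-1}$ be the Euclidean projection of $\theta_k$ onto
> $$\mathrm{Conf}\big(\mathcal K_0\cap(\theta_k+2^{a_k}\epsilon\mathbb B),\ 2^{a_k/2}\epsilon,\ \mathcal D_k\big).$$
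> 4. Return $\hat\theta=\theta_0$.

The algorithm solves $O(\log\log\delta)$ convex programs. When $\Sigma_*$ is unknown, we place it inside the alternating scheme of [7], with a ridge term added to the covariance estimate.

> **Algorithm 2: Alternating Estimation with Resampled Projections**
>
> Set $\Sigma_1=I$ and $\epsilon_t=2^{1-t}$. For $t=1,\dots,T$:
>
> 1. Obtain $\hat\theta_t$ from Algorithm 1 with $\Sigma_t$, $\epsilon_t$ and $n$ fresh observations.
> 2. From $n$ further observations, set $\Sigma_{t+1}=\frac1n\sum_i(y_i-X_i\hat\theta_t)(y_i-X_i\hat\theta_t)^T+\epsilon_{t+1}^2I$.

## 3 Statistical Guarantees

We treat the coefficient vector first, then the noise covariance, and finally their alternation. We begin with two definitions.

**Definition 1 (Sub-Gaussian Matrix).** A random $X\in\mathbb R^{m\times p}$ is $\kappa$-sub-Gaussian if, for all $u\in\mathbb R^m$ and $v\in\mathbb R^p$,
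$$\mathbb E\,e^{u^TXv}\le e^{\kappa^2\|u\|_2^2\|v\|_2^2/2},\qquad \mathbb E(u^TXv)^2\ge\|u\|_2^2\|v\|_2^2 .$$

This is the class of centered designs in [7, Definition 1], scaled so that $\mu_{\min}=1$. Our $\kappa$ is a constant times theirs times $\sqrt{\mu_{\max}/\mu_{\min}}$. The design is $\kappa$-sub-Gaussian throughout, so $\Gamma=\mathbb E\hat\Gamma_{\mathcal D}\succeq I$. Positive constants $C,c,C_0,\dots$ depend only on $\kappa$ and may change between occurrences.

**Definition 2 (Support Function and Gaussian Width).** For $\mathcal S\subseteq\mathbb R^p$, let $h_{\mathcal S}(z)=\sup_{v\in\mathcal S}\langle z,v\rangle$ and $\operatorname{rad}(\mathcal S)=\sup_{v\in\mathcal S}\|v\|_2$. The Gaussian width is $w(\mathcal S)=\mathbb E\,h_{\mathcal S}(g)$, where $g\sim N(0,I)$.

### 3.1 Estimation of Coefficient Vector

**One-Sided Deviation:** For fixed $x$, the vector $X^TWXx$ has fluctuations of two kinds. One is large, but bounded in Euclidean norm. The other may spread over many dimensions, but is smaller by a factor $\sqrt r$ in each direction. The following lemma separates them.

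**Lemma 1.** *Let $M\ge1$, and let $Z$ be a random vector with $\mathbb E e^{\langle\lambda,Z\rangle}\le e^{M^2+\|\lambda\|_2^2/2}$ for all $\lambda\in\mathbb R^p$. Then $Z=H+R$ on the same probability space, where $\|R\|_2\le5M$ almost surely and*
$$\mathbb P(\langle u,H\rangle>t)\le e^{1-t^2/49}\quad\text{for all unit }u\text{ and all }t>0 .$$

**Lemma 2.** *Fix $x\in\mathbb B$ and a bounded set $\mathcal S\ni0$. Let $|\mathcal D|=b$ and $1\le t\le b$. With probability at least $1-4e^{-t}$,*
$$\sup_{v\in\mathcal S}\big|v^T(\hat\Gamma_{\mathcal D}-\Gamma)x\big|\le C\left(\frac{w(\mathcal S)}{\sqrt{rb}}+\operatorname{rad}(\mathcal S)\sqrt{\frac tb}\right).$$

The first term is what $rb$ independent rows would give. Dependence affects only the second term, which does not involve the complexity of $\mathcal S$.

**Directional Restricted Eigenvalue Condition:** The next lemma shows that new observations let us double the radius of localization without increasing the width.

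**Lemma 3.** *Let $\mathcal K\ni0$ be closed and convex, let $\rho>0$, and let $|\mathcal D|=b\ge C\,w(\mathcal K\cap\rho\mathbb B)^2/(r\rho^2)$. Put $\mathcal S=\{v\in\mathcal K\cap2\rho\mathbb B:|v|_{\mathcal D}\le\rho/8\}$. For any fixed probability measure $\nu$ on $\mathbb R^p$ with a finite first moment, with probability at least $1-Ce^{-cb}$,*
$$\int h_{\mathcal S}\,d\nu\le\int h_{\mathcal K\cap\rho\mathbb B}\,d\nu .$$

Iterating this lemma gives our main result.

**Theorem 1.** *Let $\mathcal K\ni0$ be closed and convex, with $w(\mathcal K\cap\epsilon\mathbb B)\le\epsilon\sqrt\delta$ for some $\epsilon,\delta>0$. Let $J\ge1$ be an integer such that $2^J>\sqrt{2\pi\delta}$ or $\mathcal K\subseteq2^J\epsilon\mathbb B$. Suppose $|\mathcal D|=n\ge C(\delta/r+J)$, and put $\mathcal T=\{v\in\mathcal K:|v|_{\mathcal D}\le\epsilon/16\}$. For each fixed $z\in\mathbb R^p$, with probability at least $1-e^{-cn}$,*
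$$w(\mathcal T)\le\epsilon\sqrt\delta\qquad\text{and}\qquad h_{\mathcal T}(z)\le h_{\mathcal K\cap\epsilon\mathbb B}(z). \tag{4}$$

**Remark:** For a cone $\mathcal K$, the RE condition with constant $1/256$ says that $\mathcal T\subseteq\mathcal K\cap\epsilon\mathbb B$. Equivalently, the second inequality in (4) holds for all $z$ simultaneously. Section 4 shows that this stronger statement is false at the present sample size.

**Corollary 1.** *For any norm and any $\theta^*$, let $\delta=(w(\mathcal A(\theta^*))+2)^2$ and $\Sigma=I$. If $n\ge C(\delta/m+\log\delta)$, then with probability at least $1-e^{-cn}$,*
$$\inf_{v\in\mathcal A(\theta^*)}\ \frac1{mn}\sum_{i=1}^n\|X_iv\|_2^2\ \ge\ \frac1{512\pi\delta}. \tag{5}$$
*On this event, $\theta^*$ is the unique solution of noiseless GDS.*

For an $s$-sparse vector, $n\gtrsim \frac sm\log\frac{ep}s+\log\big(2s\log\frac{ep}s\big)$ therefore suffices. For a $d\times d$ matrix of rank $k$ and the nuclear norm, $n\gtrsim kd/m+\log (2d)$ suffices. These use the width bounds of [6].

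**Estimation Error:** Theorem 1 yields the required properties of the confidence set.

**Lemma 4.** *Suppose $\mathcal K-\theta^*$, $\epsilon$, $\delta$ and $J$ satisfy the geometric hypotheses of Theorem 1. Let $|\mathcal D|=2b$ with $b\ge C(\delta/r+J+\xi^2\delta/\epsilon^2)$, and fix $z$. With probability at least $1-Ce^{-cb}-Ce^{-cb\epsilon^2/\xi^2}$, the minimizer in (3) exists, and $\hat{\mathcal K}=\mathrm{Conf}(\mathcal K,\epsilon,\mathcal D)$ satisfies*
$$\theta^*\in\hat{\mathcal K},\qquad w(\hat{\mathcal K}-\theta^*)\le\epsilon\sqrt\delta,\qquad h_{\hat{\mathcal K}-\theta^*}(z)\le\epsilon\|z\|_2 .$$

**Theorem 2.** *Let $\delta\ge4$ and $w((\mathcal K-\theta^*)\cap\epsilon\mathbb B)\le\epsilon\sqrt\delta$. If*
$$n\ge C\left(\frac\delta r+\log\delta+\frac{\xi^2\delta}{\epsilon^2}\right), \tag{6}$$
*then Algorithm 1 returns $\hat\theta$ with $\|\hat\theta-\theta^*\|_2\le2\epsilon$, with probability at least $1-e^{-cn/\log\log\delta}-e^{-\delta}$.*

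**Remark:** For $\mathcal K=\{\|\theta\|\le\|\theta^*\|\}$, the $\delta$ of Corollary 1 is valid at every $\epsilon$. The error is then $O(\xi\sqrt{\delta/n})$ as soon as $n\gtrsim\delta/r+\log\delta$. Theorem 1 of [7] needs $n\gtrsim\delta$. Its bound has $\Psi(\theta^*)w(\mathcal B)\gtrsim\sqrt\delta$ in place of $\sqrt\delta$, where $\Psi$ is the restricted norm compatibility and $\mathcal B$ is the unit ball of the norm. Unlike GDS, our noisy estimator needs the set $\mathcal K$ as input.

**Choice of Working Covariance:** Whitening by $\Sigma_*$ minimizes $\xi$, but it can make $r$ small. A ridge term balances the two. Define
$$m_\epsilon=\epsilon^2\operatorname{Tr}\big[(\Sigma_*+\epsilon^2I)^{-1}\big]\le m .$$
For $\Sigma=\Sigma_*+\epsilon^2I$ we have $r\ge m_\epsilon$ and $\xi^2\le1/\operatorname{Tr}\Sigma^{-1}=\epsilon^2/m_\epsilon$. For every $\Sigma_*$, including singular ones, (6) thus follows from
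$$n\ge C\left(\frac{\delta}{m_\epsilon}+\log\delta\right). \tag{7}$$

### 3.2 Estimation of Noise Covariance

The working covariance has to be correct only up to constant factors.

**Lemma 5.** *Fix $\theta$ with $\|\theta-\theta^*\|_2\le4\epsilon$, and let $\Sigma=\frac1n\sum_i(y_i-X_i\theta)(y_i-X_i\theta)^T+\epsilon^2I$. If $n\ge Cm$, then with probability at least $1-2e^{-cn}$,*
$$r(\Sigma)\ge c\,m_\epsilon,\qquad \xi(\Sigma)^2\le C\epsilon^2/m_\epsilon .$$

### 3.3 Error Bound for Alternating Estimation

**Theorem 3.** *Suppose $\Sigma_*$ has unit diagonal, as in [7]. Let $\delta\ge4$ and $w((\mathcal K-\theta^*)\cap\epsilon_T\mathbb B)\le\epsilon_T\sqrt\delta$. If $n\ge C(m+\delta/m_{\epsilon_T})$, then with probability at least $1-T(3e^{-cn/\log\log\delta}+e^{-\delta})$, Algorithm 2 satisfies*
$$\|\hat\theta_t-\theta^*\|_2\le2^{2-t}\qquad\text{for all }t\le T.$$

**Remark:** If $\epsilon^2\le\lambda_{\min}(\Sigma_*)$, then $m_\epsilon\ge\frac12\epsilon^2\operatorname{Tr}\Sigma_*^{-1}$. For the norm ball, the error bound therefore decreases geometrically to the oracle order $\sqrt{\delta/(n\operatorname{Tr}\Sigma_*^{-1})}$ whenever $n\gtrsim m+\delta/r(\Sigma_*)$. With well-conditioned noise, each round needs $m+\delta/m$ observations, compared with at least $m+\delta$ in [7].

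## 4 Lower Bounds

Condition (7) cannot be improved as a function of $\delta$, for any noise covariance.

**Theorem 4.** *Let $\mathcal K=\mathbb R^p$, for which $\delta=p$ is valid. Fix $m$, $\Sigma_*$ and $\epsilon$, and suppose $1\le n\le\max\{p/(100m_\epsilon),\log_2p\}$. There is a $\sqrt2$-sub-Gaussian design under which every estimator, even one that knows $\Sigma_*$, satisfies*
$$\sup_{\theta^*}\mathbb P(\|\hat\theta-\theta^*\|_2>2\epsilon)\ge1/24 .$$

In Corollary 1, the term $\delta/m$ is necessary even for Gaussian designs [1]. For the other features of that result we use the *masked design* $X=GD$. Here $G$ has independent standard Gaussian entries, and $D$ is an independent diagonal matrix whose diagonal entries are i.i.d. uniform on $\{0,\sqrt2\}$. Conditioning on $D$ shows that $X$ is $\sqrt2$-sub-Gaussian.

**Theorem 5.** *Take the masked design with any $m$, and let $\Sigma=I$. In (a) and (b), use the $L_1$ norm and a vector $\theta^*$ with exactly $s$ nonzero entries.*

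*(a) Noiseless GDS fails with probability at least $1-(1-2^{-n})^s$.*

*(b) If $p=2^{n+1}s$, then $w(\mathcal A(\theta^*))^2\le Csn$, and $\inf_{v\in\mathcal A(\theta^*)}|v|_{\mathcal D}^2\le8/s$ with probability at least $1/2$.*

*(c) If $p=2^n$, the union $\mathcal K$ of the coordinate axes has $w(\mathcal K\cap\mathbb B)^2\le3n$. With probability at least $1-1/e$, it contains a nonzero vector annihilated by every $X_i$.*

**Remark:** Part (a), with $p=2s$, shows that the term $\log\delta$ and the probability $e^{-cn}$ are sharp. In (b), fix a large $s$ and let $n$ grow. This shows that the RE condition with any prescribed constant can require $n\gtrsim w^2$, for every $m$. The dependence on $w$ in [7, Corollary 1] is thus optimal for the RE condition, although recovery needs much less. Part (c) shows that Theorem 1 needs convexity.

Finally, Algorithm 1 cannot be replaced by a single least squares fit.

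**Theorem 6.** *For every sufficiently large $\delta$, there is an instance satisfying the hypotheses of Theorem 2, with $\kappa=\sqrt2$ and $\Sigma=\Sigma_*=I$, that has the following property. With probability at least $1/3$, every least squares estimator $\tilde\theta$ over $\mathcal K$ based on all $n$ observations satisfies*
$$\|\tilde\theta-\theta^*\|_2\ge c\,\epsilon\,\frac{\sqrt\delta}{\log^2\delta}.$$

We leave two questions open. One is the sharp error of GDS itself, with noise, under (2). The other is whether the full RE condition holds for $n\gtrsim(1+w^2/m)\operatorname{polylog}p$, a bound that depends on the ambient dimension.

# Supplementary Material

## A Preliminaries

If $0\in\mathcal S$, then $w(\mathcal S)\ge\mathbb E\langle g,v\rangle_+$ for every $v\in\mathcal S$. Hence
$$\operatorname{rad}(\mathcal S)\le\sqrt{2\pi}\,w(\mathcal S). \tag{8}$$
If $\mathcal K\ni0$ is convex, then $w(\mathcal K\cap\rho\mathbb B)/\rho$ is nonincreasing in $\rho$. For a random vector $V$, we write $\|V\|_{\psi_2}=\sup_{\|u\|_2=1}\|\langle u,V\rangle\|_{\psi_2}$.

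**Lemma A** (Talagrand [19, Theorems 2.2.27 and 2.4.1]). *Let $\mathcal S\ni0$ be bounded and let $t>0$. With probability at least $1-2e^{-t}$,*
$$\sup_{v\in\mathcal S}|\langle V,v\rangle|\le C\|V\|_{\psi_2}\big(w(\mathcal S)+\sqrt t\operatorname{rad}(\mathcal S)\big).$$

The vector $V$ need not be centered, because (8) absorbs the contribution of its mean.

**Lemma B** ([17, Corollary 16.4.1]). *If $\mathcal K\ni0$ is closed and convex and $\rho>0$, then*
$$h_{\mathcal K\cap\rho\mathbb B}(z)=\min_y\{\rho\|y\|_2+h_{\mathcal K}(z-y)\},$$
*and the minimum is attained.*

**Lemma C.** *Let $\mathcal S\ni0$ be fixed and bounded, and let $|\mathcal D|=b$. With probability at least $1-e^{-b/2}-2e^{-t}$,*
$$h_{\mathcal S}(\zeta_{\mathcal D})\le C\xi b^{-1/2}\big(w(\mathcal S)+\sqrt t\operatorname{rad}(\mathcal S)\big).$$

*Proof:* We follow [7, Lemma 5]. By Gaussian concentration, $\sum_i\|W\eta_i\|_2^2\le4b\operatorname{Tr}(W\Sigma_*W)$ with probability at least $1-e^{-b/2}$. Conditionally on such noise vectors, Definition 1 gives $\|\zeta_{\mathcal D}\|_{\psi_2}\le C\xi/\sqrt b$. Now apply Lemma A. ∎

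## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

The duality step is modeled on proofs of the dense model theorem [9, 16], and the sampling step on Maurey's empirical method [15]. Related structural results for sub-Gaussian vectors appear in [14, 22].

*Proof:* For an event $A$ of positive probability, put $\ell(A)=\log(e/\mathbb P(A))$. It suffices to find $R$ with $\|R\|_2\le5M$ such that
$$\mathbb E[1_A\langle u,Z-R\rangle]\le7\|u\|_2\,\mathbb P(A)\sqrt{\ell(A)}\qquad\text{for all }A,u. \tag{9}$$
Indeed, for unit $u$, the choice $A=\{\langle u,Z-R\rangle>t\}$ gives $t\le7\sqrt{\ell(A)}$, which is the claimed tail bound.

The set $\{R:\|R\|_2\le5M\text{ a.s.}\}$ is convex and weakly compact in $L^2$, and each constraint in (9) is weakly closed. It is therefore enough to satisfy finitely many constraints. By the minimax theorem, it is enough to satisfy each nonnegative combination of them. So consider finite sums
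$$f=\sum_ju_j1_{A_j},\qquad D=\sum_j\|u_j\|_2\,\mathbb P(A_j)\sqrt{\ell_j},\qquad \ell_j=\ell(A_j),\quad u_j\neq0 .$$
We must show that
$$\mathbb E\langle f,Z\rangle\le5M\,\mathbb E\|f\|_2+7D. \tag{10}$$

*Case 1: $\ell_j\le M^2$ for all $j$.* Put $\varphi=D+M\|f\|_2$ and $\bar\varphi=\mathbb E\varphi$, and define $dQ=(\varphi/\bar\varphi)\,d\mathbb P$. Since $\mathbb P(A_j)\ge e^{1-M^2}$, we have $\|f\|_2\le e^{M^2-1}D$. Thus $\varphi/\bar\varphi\le1+Me^{M^2-1}\le e^{2M^2}$, and
$$\mathrm{KL}(Q\,\|\,\mathbb P)\le2M^2. \tag{11}$$

Let $c_j=M^2\|u_j\|_2/\sqrt{\ell_j}$. Draw $\omega\sim Q$. Given $\omega$, draw independent Poisson variables $N_j$ with means $\alpha_j=c_j1_{A_j}/\varphi$. Write $\tilde Q$ for the joint law of $(\omega,N)$, and set
$$\lambda(N)=\sum_jN_j\sqrt{\ell_j}\,\frac{u_j}{\|u_j\|_2},\qquad \beta_j=\mathbb E_Q\alpha_j=\frac{c_j\mathbb P(A_j)}{\bar\varphi}.$$
The conditional mean of $\lambda$ is $M^2f/\varphi$, which has norm at most $M$. The trace of its conditional covariance has expectation $\sum_j\ell_j\beta_j=M^2D/\bar\varphi\le M^2$. Therefore
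$$\mathbb E_{\tilde Q}\|\lambda\|_2^2\le2M^2,\qquad \mathbb E_{\tilde Q}\langle\lambda,Z\rangle=M^2\,\mathbb E\langle f,Z\rangle/\bar\varphi. \tag{12}$$

Let $\Pi$ be the product of the Poisson laws with means $\beta_j$. The divergence of $\mathrm{Poi}(\alpha)$ from $\mathrm{Poi}(\beta)$ is $\alpha\log(\alpha/\beta)-\alpha+\beta$. We have $\alpha_j/\beta_j\le\bar\varphi/(D\,\mathbb P(A_j))$ and $\ell_j\ge1$. Hence the expected divergence of the conditional law of $N$ from $\Pi$ is at most
$$\sum_j\beta_j\ell_j\Big(1+\log\frac{\bar\varphi}D\Big)=M^2\frac D{\bar\varphi}\Big(1+\log\frac{\bar\varphi}D\Big)\le M^2 .$$
Together with (11), the chain rule gives $\mathrm{KL}(\tilde Q\,\|\,\mathbb P\otimes\Pi)\le3M^2$.

Under $\mathbb P\otimes\Pi$, the vectors $\lambda$ and $Z$ are independent, so $\exp(\langle\lambda,Z\rangle-\|\lambda\|_2^2/2)$ has mean at most $e^{M^2}$. The Donsker–Varadhan inequality now gives
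$$\mathbb E_{\tilde Q}\big[\langle\lambda,Z\rangle-\tfrac12\|\lambda\|_2^2\big]\le3M^2+M^2 .$$
By (12), $\mathbb E\langle f,Z\rangle\le5\bar\varphi=5M\,\mathbb E\|f\|_2+5D$.

*Case 2: general sums.* Write $f=f_1+f_2$ and $D=D_1+D_2$, where the second parts collect the terms with $\ell_j>M^2$. For such a term, Jensen's inequality and the hypothesis give
$$\mathbb E\Big[\Big\langle \frac{u_j}{\|u_j\|_2},Z\Big\rangle\,\Big|\,A_j\Big]\le\inf_{s>0}\frac{M^2+\ell_j+s^2/2}{s}\le2\sqrt{\ell_j}.$$
Thus $\mathbb E\langle f_2,Z\rangle\le2D_2$. Also $M\,\mathbb E\|f_2\|_2\le D_2$. Applying Case 1 to $f_1$, we obtain
$$\mathbb E\langle f,Z\rangle\le5M\,\mathbb E\|f\|_2+5D_2+5D_1+2D_2,$$
which implies (10). ∎

### B.2 Proof of Lemma 2

*Proof:* We may assume that $\|x\|_2=1$. Let $g\sim N(0,I_m)$ be independent of $X$. For any unit $v$, Definition 1 and $0\preceq W\preceq I$ give
$$\mathbb E\exp\frac{\|W^{1/2}Xv\|_2^2}{4\kappa^2}=\mathbb E\exp\frac{g^TW^{1/2}Xv}{\sqrt2\kappa}\le\mathbb E\exp\frac{g^TWg}{4}\le e^{r/2}. \tag{13}$$
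Define
$$\sigma=\frac{\|W^{1/2}Xx\|_2}{\sqrt r},\qquad Z=\frac{X^TWXx}{\|W^{1/2}Xx\|_2},$$
with $Z=0$ if $\sigma=0$. Then $\langle Z,v\rangle\le\|W^{1/2}Xv\|_2$ for all $v$. By (13) and the inequality $ab\le(a^2+b^2)/2$, the vector $Z/(\sqrt2\kappa)$ satisfies the hypothesis of Lemma 1 with $M^2=r$. So there are functions $H,R$ of $X$ with
$$\frac{X^TWXx}{r}=\frac{\sigma H}{\sqrt r}+\frac{\sigma R}{\sqrt r},\qquad\|H\|_{\psi_2}\le C,\qquad\|R\|_2\le C\sqrt r. \tag{14}$$
Since $r\ge1$, (13) and Jensen's inequality give $\mathbb Ee^{\sigma^2/(4\kappa^2)}\le e^{1/2}$. For $b$ independent copies, it follows that
$$\mathbb P\Big(\sum_i\sigma_i^2>4\kappa^2(b/2+s)\Big)\le e^{-s}\qquad(s>0). \tag{15}$$

*The bounded part.* Let $Y_i=\sigma_iR_i/\sqrt r$, so that $\|Y_i\|_2\le C\sigma_i$. For $1\le t\le b$, symmetrization, the Khintchine–Kahane inequality and (15) give
$$\Big(\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_2^t\Big)^{1/t}\le C\sqrt t\,\Big(\mathbb E\Big(\sum_i\sigma_i^2\Big)^{t/2}\Big)^{1/t}\le C\sqrt{tb}.$$
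By Markov's inequality, this part contributes at most $C\operatorname{rad}(\mathcal S)\sqrt{t/b}$, except with probability $e^{-t}$.

*The sub-Gaussian part.* Let $U=\sigma H-\mathbb E[\sigma H]$. We claim that, for a large enough $C_0$ and all $\lambda$,
$$\mathbb E\exp\big(\langle\lambda,U\rangle-C_0\sigma^2\|\lambda\|_2^2\big)\le\exp(C\|\lambda\|_2^2). \tag{16}$$
For $\|\lambda\|_2\le c$, this holds because the marginals of $U$ are centered and sub-exponential. For $\|\lambda\|_2>c$, we use
$$\sigma\langle\lambda,H\rangle\le C_0\sigma^2\|\lambda\|_2^2+\frac{\langle\lambda,H\rangle^2}{4C_0\|\lambda\|_2^2}.$$
The left side of (16) is then at most $2e^{C\|\lambda\|_2}\le e^{C'\|\lambda\|_2^2}$, which proves the claim.

Let $\mathcal E=\{\sum_i\sigma_i^2\le6\kappa^2b\}$ and $V=1_{\mathcal E}\sum_iU_i$. By (15), $\mathbb P(\mathcal E^c)\le e^{-b}$. Multiplying (16) over $i$ gives $\mathbb Ee^{\langle\lambda,V\rangle}\le1+e^{Cb\|\lambda\|_2^2}$, so $\|V\|_{\psi_2}\le C\sqrt b$. By Lemma A, this part of (14) contributes at most
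$$C\big(w(\mathcal S)+\sqrt t\operatorname{rad}(\mathcal S)\big)/\sqrt{rb},$$
except with probability $2e^{-t}+e^{-b}$. Adding the two parts proves the lemma. ∎

### B.3 Proof of Lemma 3

*Proof:* Fix a unit vector $y$ and put $x=\Gamma^{-1}y$. Then $\|x\|_2\le1$ and $x^T\Gamma x\le1$. Apply Lemma 2 with $t=cb$, for a small $c$, to the sets $\mathcal K\cap2\rho\mathbb B$ and $\{0,x\}$. We may assume $cb\ge1$, since otherwise the claim is vacuous. Because $w(\mathcal K\cap2\rho\mathbb B)\le2w(\mathcal K\cap\rho\mathbb B)$, with probability at least $1-8e^{-cb}$ we have
$$\sup_{v\in\mathcal K\cap2\rho\mathbb B}|v^T(\hat\Gamma_{\mathcal D}-\Gamma)x|\le\rho/4,\qquad|x|_{\mathcal D}\le2 .$$
On this event, every $v\in\mathcal S$ satisfies $\langle y,v\rangle=v^T\Gamma x\le|v|_{\mathcal D}|x|_{\mathcal D}+\rho/4\le\rho/2$. By homogeneity,
$$\mathbb P\big(h_{\mathcal S}(y)>\rho\|y\|_2/2\big)\le8e^{-cb}\qquad\text{for each fixed }y\in\mathbb R^p. \tag{17}$$

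Let $y(z)$ be the minimizer of least norm in Lemma B. It does not depend on $\mathcal D$, and $\|y(z)\|_2\le\|z\|_2$ because $h_{\mathcal K}\ge0$. Let $\chi(z)$ be the indicator of the event in (17) for $y=y(z)$. Since $\mathcal S\subseteq\mathcal K\cap2\rho\mathbb B$,
$$h_{\mathcal S}(z)\le h_{\mathcal K}(z-y(z))+h_{\mathcal S}(y(z))\le h_{\mathcal K\cap\rho\mathbb B}(z)+\frac\rho2\|y(z)\|_2\,\big(3\chi(z)-1\big).$$
By (17), Fubini's theorem and Markov's inequality, we have $\int\|y\|_2\chi\,d\nu\le\frac13\int\|y\|_2\,d\nu$, except with probability $24e^{-cb}$. Integrating the last display finishes the proof. ∎

### B.4 Proof of Theorem 1

We move a radius while keeping a potential from increasing, in the spirit of the barrier method [3, 18]. The use of successive independent batches follows the golfing scheme [10].

*Proof:* Extend the designs to an infinite i.i.d. sequence, and define
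$$\mathcal T_t=\Big\{v\in\mathcal K:\sum_{i\le t}\|W^{1/2}X_iv\|_2^2\le\frac{rn\epsilon^2}{256}\Big\}.$$
These closed convex sets contain $0$ and decrease with $t$. Also $\mathcal T_0=\mathcal K$ and $\mathcal T_n=\mathcal T$.

Put $\rho_j=2^j\epsilon$ and $\tau_0=0$. Let $\tau_j$ be the first $t\ge\tau_{j-1}$ at which both inequalities in (4) hold with $\mathcal T_t\cap\rho_j\mathbb B$ in place of $\mathcal T$. The $\tau_j$ are stopping times.

Condition on the designs up to time $\tau_j$. Let $b\ge n_j:=n4^{-j-1}$ be an integer, and let $\mathcal D'$ consist of the next $b$ designs. Every $v\in\mathcal T_{\tau_j+b}$ satisfies
$$|v|_{\mathcal D'}^2\le\frac{n\epsilon^2}{256b}\le\frac{\rho_j^2}{64}.$$
Moreover, $b\ge C4^{-j}\delta/r\ge C\,w(\mathcal T_{\tau_j}\cap\rho_j\mathbb B)^2/(r\rho_j^2)$. Apply Lemma 3 to $\mathcal T_{\tau_j}$ twice, with $\nu$ the Gaussian measure and with $\nu$ the point mass at $z$. It shows that $\tau_{j+1}-\tau_j>b$ has conditional probability at most $Ce^{-c_0b}$. In particular, $\tau_{j+1}$ is finite almost surely. Summing this tail gives
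$$\mathbb E\big[e^{c_0(\tau_{j+1}-\tau_j)/2}\,\big|\,X_1,\dots,X_{\tau_j}\big]\le C_1e^{c_0n_j/2}.$$
Since $\sum_jn_j\le n/3$ and $n\ge CJ$, we obtain
$$\mathbb P(\tau_J>n)\le C_1^Je^{-c_0n/3}\le e^{-cn}.$$

If $\tau_J\le n$, then (4) holds for $\mathcal T\cap\rho_J\mathbb B$. It remains to show that $\mathcal T\subseteq\rho_J\mathbb B$. This is immediate if $\mathcal K\subseteq\rho_J\mathbb B$. Otherwise, (8) gives $\operatorname{rad}(\mathcal T\cap\rho_J\mathbb B)\le\epsilon\sqrt{2\pi\delta}<\rho_J$. Thus $\mathcal T$ misses the sphere of radius $\rho_J$. As it is convex and contains $0$, it lies inside that sphere. ∎

### B.5 Proof of Corollary 1

*Proof:* Let $\mathcal K$ be the closure of the descent cone, and write $\mathcal A=\mathcal A(\theta^*)$. Then $h_{\mathcal K\cap\mathbb B}=(h_{\mathcal A})_+$. The Gaussian Poincaré inequality gives $\operatorname{Var}h_{\mathcal A}(g)\le1$, so $w(\mathcal K\cap\mathbb B)\le w(\mathcal A)+1\le\sqrt\delta$.

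Apply Theorem 1 with $\epsilon=1$, $r=m$ and $J=O(\log\delta)$. By (8), $\operatorname{rad}(\mathcal T)\le\sqrt{2\pi\delta}$. By homogeneity, $\|v\|_2\le16\sqrt{2\pi\delta}\,|v|_{\mathcal D}$ for all $v\in\mathcal K$, which is (5). The error of any noiseless GDS solution lies in $\mathcal K$ and has seminorm zero, so it vanishes. ∎

### B.6 Proof of Lemma 4

*Proof:* Write $\mathcal K'=\mathcal K-\theta^*$, and split $\mathcal D$ into equal halves $\mathcal D_1,\mathcal D_2$. Put
$$\mathcal T_a=\{v\in\mathcal K':|v|_{\mathcal D_a}\le\epsilon/16\}\quad(a=1,2),\qquad\mathcal T'=\{v\in\mathcal K':|v|_{\mathcal D}\le\epsilon/32\}.$$
Then $\mathcal T'\subseteq\mathcal T_1\cap\mathcal T_2$. The events below hold together with the stated probability.

By Theorem 1, $w(\mathcal T_1)\le\epsilon\sqrt\delta$ and $h_{\mathcal T_1}(z)\le\epsilon\|z\|_2$. In particular, $\mathcal T'$ is compact.

The vector $\zeta_{\mathcal D_2}$ is independent of $\mathcal D_1$, so Theorem 1 also applies in that direction. Combining it with Lemma C at $t=cb\epsilon^2/\xi^2$, we get
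$$h_{\mathcal T_1}(\zeta_{\mathcal D_2})\le h_{\mathcal K'\cap\epsilon\mathbb B}(\zeta_{\mathcal D_2})\le\frac{C\xi\epsilon(\sqrt\delta+\sqrt t)}{\sqrt b}\le2^{-14}\epsilon^2 .$$
If $\xi=0$, then $\zeta_{\mathcal D_2}=0$ and the bound is trivial. The same bound holds with the halves exchanged, so $h_{\mathcal T'}(\zeta_{\mathcal D})\le2^{-14}\epsilon^2$.

Up to scaling and an additive constant, the objective in (3) at $\theta^*+v$ is
$$F(v)=|v|_{\mathcal D}^2-2\langle\zeta_{\mathcal D},v\rangle. \tag{18}$$
We have $F(0)=0$. For $v\in\mathcal K'$ with $|v|_{\mathcal D}=\epsilon/64$, we have $F(v)\ge(2^{-12}-2^{-13})\epsilon^2>0$. By convexity, $F(v)>0$ for all $v\in\mathcal K'$ with $|v|_{\mathcal D}\ge\epsilon/64$. Hence the minimum is attained, and every minimizer satisfies $|\tilde\theta-\theta^*|_{\mathcal D}<\epsilon/64$. It follows that $0\in\hat{\mathcal K}-\theta^*\subseteq\mathcal T'\subseteq\mathcal T_1$, which gives all three claims. ∎

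### B.7 Proof of Theorem 2

*Proof:* We have $a_L\le C\log\delta$, $L\le C\log\log\delta$ and $L\le b$. Also $\sum_{k\ge1}2^{-a_k}\le2$ and $\sum_{k=1}^La_k/a_L\le4$. Thus $\sum_kb_k\le8b$, and the algorithm uses at most $18b\le n$ observations.

Put $\rho_k=2^{a_k}\epsilon$ and $\epsilon_k'=2^{a_k/2}\epsilon$. By Lemma 4, $\theta^*\in\mathcal K_0$ and $w(\mathcal K_0-\theta^*)\le\epsilon\sqrt\delta$. By (8), $\|\theta_L-\theta^*\|_2\le\rho_L$.

Suppose that $\|\theta_k-\theta^*\|_2\le\rho_k$, and condition on all data used so far. The set $(\mathcal K_0\cap(\theta_k+\rho_k\mathbb B))-\theta^*$ contains $0$, lies in $2\rho_k\mathbb B$, and has width at most $\epsilon\sqrt\delta$. It therefore meets the hypotheses of Lemma 4 with parameters
$$\epsilon'_k,\qquad\delta_k=2^{-a_k}\delta,\qquad J_k=\lceil1+a_k/2\rceil .$$
The sample size condition follows from (6) and $b_k\ge b2^{-a_k}+ba_k/a_L$.

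Apply that lemma with $z=\theta_k-\theta^*$. Since $\theta_{k-1}$ is the projection of $\theta_k$ onto a convex set containing $\theta^*$,
$$\|\theta_{k-1}-\theta^*\|_2^2\le\langle\theta_k-\theta^*,\theta_{k-1}-\theta^*\rangle\le\epsilon'_k\rho_k=\rho_{k-1}^2 .$$
By induction, $\|\theta_0-\theta^*\|_2\le\rho_0=2\epsilon$.

Finally, $b_k\ge b/L$ and $b_k\epsilon_k'^2\ge b\epsilon^2$. The total failure probability is thus at most
$$C(L+1)\big(e^{-cb/L}+e^{-cb\epsilon^2/\xi^2}\big).$$
By (6), $b\ge C_1(4/3)^L$ and $b\epsilon^2/\xi^2\ge C_1\delta$, where $C_1$ is as large as we wish. This absorbs the prefactor and gives the stated probability. ∎

## C Proofs for Sections 3.2 and 3.3

### C.1 Proof of Lemma 5

*Proof:* Let $S=\Sigma_*+\epsilon^2I$ and $e=\eta+X(\theta^*-\theta)$. Definition 1 gives $\mathbb E\exp\langle u,e\rangle\le\exp(8\kappa^2u^TSu)$. Hence $\|S^{-1/2}e\|_{\psi_2}\le C$, and $\Sigma_*\preceq\mathbb Eee^T\preceq16\kappa^2S$.

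For $n\ge Cm$, the empirical second moment of $S^{-1/2}e$ is within $1/2$ of its mean in operator norm, with probability at least $1-2e^{-cn}$ [23, Theorem 5.39 and Remark 5.40]. On this event, $\frac12S\preceq\Sigma\preceq18\kappa^2S$. Therefore
$$r(\Sigma)\ge\epsilon^2\operatorname{Tr}\Sigma^{-1}\ge\frac{m_\epsilon}{18\kappa^2},\qquad\xi(\Sigma)^2\le\frac2{\operatorname{Tr}\Sigma^{-1}}\le\frac{36\kappa^2\epsilon^2}{m_\epsilon}.\qquad∎$$

### C.2 Proof of Theorem 3

*Proof:* The width hypothesis at $\epsilon_T$ implies the same hypothesis at every $\epsilon_t\ge\epsilon_T$. Also $m_{\epsilon_T}\le m_{\epsilon_t}\le m$, and $m+\delta/m\ge2\sqrt\delta\ge\log\delta$.

In the first round, $r=m$, $\xi^2=1/m$ and $\epsilon_1=1$, so (6) holds. Suppose now that $\|\hat\theta_{t-1}-\theta^*\|_2\le2\epsilon_{t-1}=4\epsilon_t$. Lemma 5, applied conditionally, shows that (6) holds for $\Sigma_t$ and $\epsilon_t$. Theorem 2 then gives $\|\hat\theta_t-\theta^*\|_2\le2\epsilon_t$. A union bound over the rounds completes the proof. ∎

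## D Proofs for Section 4

Under the masked design, call a column *missing* if it is zero in all of $X_1,\dots,X_n$. Columns are missing independently, each with probability $2^{-n}$. Among any $2^n$ columns, one is missing with probability at least $1-1/e$.

### D.1 Proof of Theorem 4

*Proof:* We use the prior $\theta^*\sim N(0,\tau^2I)$. If $n\le\log_2p$, take the masked design. The coordinate belonging to a missing column keeps its prior distribution given the data. Letting $\tau\to\infty$ proves the claim.

If $n\le p/(100m_\epsilon)$, take the standard Gaussian design. By rotation, we may assume that $\Sigma_*$ is diagonal, with entries $\lambda_j$. Reveal the noise in each response with $\lambda_j\le\epsilon^2$. There are at most $2m_\epsilon$ such responses, so they give at most $p/2$ exact equations. Let $V$ be the kernel of these equations, and let $q=\dim V\ge p/2$.

The posterior is Gaussian on a translate of $V$, with a precision matrix $\Lambda$ that depends only on the designs. The remaining rows are independent of $V$. With $\tau^{-2}=nm_\epsilon/\epsilon^2$, it follows that
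$$\mathbb E[\operatorname{Tr}\Lambda\mid V]=q\Big(\tau^{-2}+n\sum_{\lambda_j>\epsilon^2}\lambda_j^{-1}\Big)\le\frac{3qnm_\epsilon}{\epsilon^2}.$$
With probability at least $1/2$, we therefore have
$$\operatorname{Tr}\Lambda^{-1}\ge\frac{q^2}{\operatorname{Tr}\Lambda}\ge\frac{p\epsilon^2}{12nm_\epsilon}>8\epsilon^2 .$$
By the Paley–Zygmund inequality, the squared norm of a centered Gaussian vector exceeds half its mean with probability at least $1/12$. By Anderson's inequality [11], no ball has more posterior mass than the ball of the same radius centered at the posterior mean. The Bayes probability of an error above $2\epsilon$ is thus at least $1/24$. ∎

### D.2 Proof of Theorem 5

*Proof:* (a) If a column in the support is missing, setting that coordinate to zero preserves feasibility and lowers the $L_1$ norm.

(b) The width bound follows from $w(\mathcal A(\theta^*))^2\le Cs\log(ep/s)$ [6, Proposition 3.10]. With probability at least $1-1/e$, some column $j$ outside the support is missing. Put $x=\operatorname{sign}(\theta^*)/s$. Then $v=e_j-x$ is a descent direction, $\|v\|_2\ge1$, and $|v|_{\mathcal D}=|x|_{\mathcal D}$. Since $\mathbb E|x|_{\mathcal D}^2=1/s$, Markov's inequality gives $|x|_{\mathcal D}^2\le8/s$ except with probability $1/8$. Finally, $1-1/e-1/8>1/2$.

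(c) We have $w(\mathcal K\cap\mathbb B)=\mathbb E\|g\|_\infty\le\sqrt{2\log(2p)}\le\sqrt{3n}$. A missing column supplies the required vector. ∎

### D.3 Proof of Theorem 6

*Proof:* Let $n=\lceil C_1\log\delta\rceil$, $N=2^n$, $A=\delta/2$ and $\beta=A/(8n^2)$, where $C_1$ is a large constant. The integer $q$ below is taken sufficiently large in terms of $\delta$.

Write $\mathbb R^p$ as an orthogonal sum $\bigoplus_{j=1}^N(\mathbb Re_j\oplus V_j)$ with $\dim V_j=q$, and let $m=p$. Take $X=\sqrt m\,OD$, where $O$ is a Haar orthogonal matrix independent of $D$. On block $j$, the matrix $D$ is $\sqrt2$ times the projection onto either $e_j$ or $V_j$. These choices are made by independent fair coins. Since $\mathbb ED^2=I$ and $D^2\preceq2I$, the design is $\sqrt2$-sub-Gaussian.

Take $\Sigma=I$ and $\Sigma_*=mnI$. Dividing the noise, $\mathcal K$ and $\epsilon$ by $\sqrt{mn}$ at the end gives $\Sigma_*=I$. We have $\xi^2=n$ and $\hat\Gamma_{\mathcal D}=\frac1n\sum_iD_i^2$. Given the designs, $\zeta=\zeta_{\mathcal D}$ has law $N(0,\hat\Gamma_{\mathcal D})$. Set $\theta^*=0$ and
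$$\mathcal K=\Big\{\sum_j(\pi_j\beta e_j+z_j):\ \pi_j\ge0,\ \sum_j\pi_j\le1,\ z_j\in V_j,\ \|z_j\|_2\le\frac{\pi_jA}{\sqrt q}\Big\}.$$
This set is compact and convex. As $q\to\infty$, we have $w(\mathcal K)\le\beta\sqrt{2\log(2N)}+(1+o(1))A\le\delta$. For large $q$ we also have $m\ge\delta$. The hypotheses of Theorem 2 then hold with $\epsilon=\sqrt{C_1\delta}$.

Let $k_j$ count the observations in which block $j$ selects $e_j$. Let $\zeta_j$ be the projection of $\zeta$ onto $V_j$, and put $G_j=\|\zeta_j\|_2/\sqrt q$. Consider three events:

1. Exactly one index $j_0$ has $k_{j_0}=0$. This has probability $(1-1/N)^{N-1}\ge1/e$.
2. $\max_j|\langle\zeta,e_j\rangle|\le n$. This fails with probability at most $2^{n+1}e^{-n^2/4}$.
3. $|G_j-\sqrt{2(1-k_j/n)}|\le1/(8n)$ for all $j$. Its probability tends to one as $q\to\infty$.

For large $\delta$ and $q$, all three hold with probability at least $1/3$. On their intersection, $\langle\zeta,e_{j_0}\rangle=0$ and $0\le G_j\le G_{j_0}-1/(4n)$ for $j\ne j_0$. For every $v\in\mathcal K$, the objective (18) therefore satisfies
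$$F(v)\ge-2\beta n(1-\pi_{j_0})-2A\sum_j\pi_jG_j\ge-2AG_{j_0}+(1-\pi_{j_0})\frac A{4n}.$$
On the other hand, the point $v_0=\beta e_{j_0}+Aq^{-1/2}\zeta_{j_0}/\|\zeta_{j_0}\|_2$ belongs to $\mathcal K$, and $F(v_0)=2A^2/q-2AG_{j_0}$. Every minimizer thus has $1-\pi_{j_0}\le8nA/q\le1/2$. Its distance from $\theta^*$ is at least
$$\frac\beta2=\frac{\delta}{32n^2}\ge c\,\epsilon\,\frac{\sqrt\delta}{\log^2\delta}.\qquad∎$$

## References

[1] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[2] A. Banerjee, Q. Gu, V. Sivakumar and Z. S. Wu. Random quadratic forms with dependence: applications to restricted isometry and beyond. *NeurIPS*, 2019.

[3] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] J. Bigot, C. Boyer and P. Weiss. An analysis of block sampling strategies in compressed sensing. arXiv:1305.4446.

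[5] C. Boyer, J. Bigot and P. Weiss. Compressed sensing with structured sparsity and structured acquisition. arXiv:1505.01619.

[6] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[7] S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. arXiv:1606.08957; *NIPS*, 2017. Statement numbers refer to the arXiv version.

[8] S. Chen and A. Banerjee. An improved analysis of alternating minimization for structured multi-response regression. *NeurIPS*, 2018.

[9] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc.*, 2010.

[10] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[11] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

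[12] P. Jain and A. Tewari. Alternating minimization for regression problems with vector-valued outputs. *NIPS*, 2015.

[13] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[14] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[20] J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, 2015.

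[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[24] P. Youssef. Estimating the covariance of random matrices. arXiv:1301.6607.
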